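# Mini-batch SGD Misses the Corners of Shallow ReLU Networks by a Doubly Exponentially Small Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent on a shallow ReLU network has been observed to end at *corners*, that is, at global minimizers where some preactivations vanish. We ask whether mini-batch SGD does the same. For wide networks, typical inputs and a small constant step size $\eta$, we prove that it almost surely does not. It can nevertheless chatter around a kink for $e^{\Theta(1/\eta)}$ iterations and stop at distance $\exp(-e^{\Theta(1/\eta)})$ from it, and both scales are sharp. From the same initial points, sampling without replacement ends exactly on the kink.

## 1. Introduction

Polaczyk and Cyranka [11] prove global convergence of SGD for one hidden layer ReLU networks by comparing its iterates with solutions of a differential inclusion (DI). Their experiments also show an effect that they leave unexplained. Many preactivations of the trained network are numerically zero, and the activation pattern still changes when the loss is already tiny. They interpret this as a bias of SGD towards corners. The experiments use the full batch, while the theory concerns independently drawn mini-batches.

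This suggests a question: *is the limit of mini-batch SGD ever a corner, and if not, how close to one does it get?*

The available tools do not decide it. For a continuously distributed initialization and almost every step size, each iterate is almost surely a point of differentiability [1]. This is also true of the full-batch method, so it says nothing about the limit. The comparison with the DI holds on bounded time intervals and cannot tell zero from a small number. Finally, the gradient noise vanishes at an interpolating minimizer, so it need not dislodge the iterates.

### 1.1. Main Contribution

We answer both parts of the question for wide networks. To our knowledge, this is the first result that decides whether constant step SGD ends on a kink that attracts the gradient flow, and the first that determines the scale of the gap. It also separates sampling with and without replacement by the smoothness of the minimizer they select.

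The main tool is a control argument. We construct a sequence of $O(1/\eta)$ batches that frees a neuron from a kink permanently. The sequence lets one sample act while the neuron is active on it, and undoes that action while the neuron is inactive. This leaves a net displacement that the remaining training is too short to cancel. Independent sampling eventually produces such a sequence.

### 1.2. Informal statements

Let the $N$ inputs be uniform on the unit sphere of $\mathbb R^{d_0}$, where $N^{1/2+\delta}\le d_0\le N^{1-\delta}$. Let the labels be arbitrary, the batch size at most $N-3$, and the width sufficiently large given the data. Write $z_{\min}$ for the smallest absolute preactivation at the limit, and $k^*$ for the last step at which the activation pattern changes. Theorem 5.3 is the precise form of the next two statements.

**Theorem 1.1 (informal).** With high probability over the inputs and the initialization, SGD with any sufficiently small constant step converges almost surely to a global minimizer with $z_{\min}>0$. With probability tending to one as $\eta\to0$,
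$$k^*\le e^{C/\eta},\qquad z_{\min}\ge\exp(-e^{C/\eta}).$$

**Theorem 1.2 (informal).** On a set of initializations whose probability stays bounded below as the width grows, the reverse inequalities hold with some $c>0$ in place of $C$. From these initializations, sampling without replacement ends at a corner.

| Batches | $k^*$ | $z_{\min}$ |
|---|---|---|
| without replacement, in any order | $\infty$ | $0$ |
| independent | $e^{\Theta(1/\eta)}$ | $\exp(-e^{\Theta(1/\eta)})$ |

*Table 1. Outcome of training from the initializations of Theorem 1.2.*

**Noise alone is not enough.** The escape uses a sign condition on the inverse of the tangent kernel, which typical inputs satisfy. Example 4.3 gives two inputs for which SGD with independent batches ends at a corner almost surely.

**Width and step size.** The admissible steps and the constants $c,C$ do not depend on the width. The required width comes from a compactness argument and is not quantified. In particular, we do not reach the regime $d_1=\tilde\Omega(N^{1.25})$ of [11].

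### 1.3. Other Related Work

Sliding along a discontinuity is classical [4]. The attraction of ReLU kinks to data points under gradient flow is studied in [8, 14], and Assumption 2.2 below is a version of the attractor condition in [14]. Linear stability of nondifferentiable minima is treated in [10]. For smooth models, [2] characterizes the support of the limit of SGD. Neither work determines whether the law of that limit charges the corners.

Several ingredients are borrowed. The near constancy of the kernel is the argument of [3]. Lemma 3.1 is a variant, uniform in the step size, of the absolute convergence of relaxed projections [6]. The sign condition is the failure of balance in the sense of Harary [7]. The kernel expansion in Appendix C is of the kind used in [9]. Escape times of order $e^{c/\eta}$ are familiar from large deviation theory [5].

### 1.4. Organization of this paper

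Section 2 fixes the setting. Section 3 studies arbitrary batch sequences and constructs the escape. Section 4 draws the consequences for SGD. Section 5 verifies the hypotheses for random weights and inputs, and Section 6 concludes. Three proofs are deferred to the appendices.

## 2. Preliminaries

Let $X\in\mathbb R^{N\times d_0}$, $d_0\ge3$, have unit rows $x_i$. Let $\Gamma=XX^T$, and let $y\in\mathbb R^N$ be the labels. For $W=(w_1,\dots,w_{d_1})$, $v\in\mathbb R^{d_1}$ and $\phi(t)=\max(t,0)$, put
$$r=\phi(XW)v-y,\qquad \mathcal L=\tfrac12\|r\|^2,\qquad z_{ij}=\langle x_i,w_j\rangle,\qquad \sigma_{ij}=\mathbf 1[z_{ij}>0].$$
Unmarked norms are Euclidean or operator norms. Initially $W$ has independent $\mathcal N(0,1)$ entries. As in [11], we consider two training setups.

- **(a)** Only $\theta=W$ is trained. Half of the $v_j$ equal $\beta=d_1^{-1/2}$ and half equal $-\beta$. We put $\nu=1$.
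- **(b)** Both layers $\theta=(W,v)$ are trained. Initially the $v_j$ are independent $\mathcal N(0,\beta^2)$ variables, independent of $W$, with $\beta^2=d_1^{-\rho}$ and $0<\rho<1/2$. We put $\nu=d_1$.

Let $J(\theta)$ be the Jacobian of $r$, computed with $\phi'(0)=0$. Its $i$-th row is $(v_j\sigma_{ij}x_i)_j$, followed in setup (b) by $(\phi(z_{ij}))_j$. Let $P_A$ be the coordinate projection onto $A\subset[N]$. Given batches $A_k$ of size $b$, the iteration is
$$\theta_{k+1}=\theta_k-\frac\eta\nu J(\theta_k)^TP_{A_k}r_k.\tag{2.1}$$
By *SGD* we mean that the $A_k$ are independent and uniform. A batch sequence is *epoch-wise* if $b$ divides $N$ and each successive group of $N/b$ batches partitions $[N]$. This covers random reshuffling, the cyclic order and the full batch.

When the iterates converge, let $z_{\min}=\min_{i,j}|z_{ij}^\infty|$. Let $k^*=\sup\{k:\sigma^k\ne\sigma^{k-1}\}$, with $\sup\emptyset=0$.

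The limiting kernel is $K_{il}=\mathsf k(\arccos\Gamma_{il})$, where
$$\mathsf k(t)=\frac{(\pi-t)\cos t}{2\pi}\ \text{ in (a)},\qquad \mathsf k(t)=\frac{\sin t+(\pi-t)\cos t}{2\pi}\ \text{ in (b)}.$$
We assume throughout that $K$ is positive definite. For $E\subset[N]$, let $M^E$ be the inverse of the principal submatrix of $K$ indexed by $E^c$. Its columns $M^E_{:l}$ are regarded as vectors in $\mathbb R^N$ that vanish on $E$.

**Assumption 2.1.** Any three inputs are linearly independent and no two are orthogonal. Moreover, for every $E\subset[N]$ with $|E|\le2$:

1. for each $w\ne0$ there is $l\notin E$ with $\langle x_l,w\rangle>0$;
2. $M^E$ has no zero entry, and it has a *negative triangle*: $M^E_{kl}M^E_{lm}M^E_{mk}<0$ for some $k,l,m\notin E$.

The next assumption is used only for sharpness. It says that the slowest mode of the residual pushes some neurons towards a kink from both sides.

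**Assumption 2.2.** The smallest eigenvalue $\lambda$ of $K$ is simple. There are a corresponding unit eigenvector $u$, an index $i_0$, and a vector $w_*$ orthogonal to $x_{i_0}$ and to no other input, such that
$$-u_{i_0}<\chi<0,\qquad\text{where }\ \chi=\sum_{l\in B_*}\Gamma_{i_0l}u_l,\quad B_*=\{l:\langle x_l,w_*\rangle>0\}.$$

Unless stated otherwise, constants depend only on $X$, $b$ and the setup.

## 3. Dynamics under Arbitrary Batch Sequences

We first bound the total movement of the linearized iteration, uniformly in the order of the batches. The proof is in Appendix A.

**Lemma 3.1.** For every positive definite $K$ there is $L\ge1$ with the following property. If $0<\eta\le1/\|K\|$, the sets $A_k\subset[N]$ are arbitrary, and $r_{k+1}=r_k-\eta KP_{A_k}r_k+f_k$, then for all $n$,
$$\sum_{k\le n}\eta\|P_{A_k}r_k\|_1\le L\Big(\|r_0\|+\sum_{k<n}\|f_k\|\Big).$$

From now on $\varepsilon\le1/(2L)$ and $\eta\le1/(2\|K\|+2)$.

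**Definition 3.2.** A point $\theta_0$ with $r_0\ne0$ is *$\varepsilon$-lazy* if there are sets $S_j\subset[N]$ with $|S_j|\le2$ such that, for every such $\eta$, every batch sequence and every $k$:

1. $r_{k+1}=r_k-\eta K_kP_{A_k}r_k$ for some matrix $K_k$ with $\|K_k-K\|\le\varepsilon$;
2. $z_{ij}^0\ne0$ and $z^k_{ij}/z^0_{ij}\ge1/2$ whenever $i\notin S_j$;
3. $v_j^0\neq 0$ and $|v_j^k/v_j^0-1|\le\varepsilon$ whenever $S_j\ne\emptyset$.

Proposition 5.1 shows that wide random networks are lazy. For $i\in S_j$, put $\zeta_{ij}=\nu z_{ij}/|v_j^0|$. Then (2.1) gives
$$\zeta_{ij}^{k+1}=\zeta_{ij}^k-\eta s_k\sum_{l\in A_k}\Gamma_{il}\,\sigma^k_{lj}\,r_{k,l},\qquad |s_k-\operatorname{sign}v_j^0|\le\varepsilon.\tag{3.1}$$

**Corollary 3.3.** Let $\theta_0$ be $\varepsilon$-lazy. For every batch sequence, all $n\ge k$ and all $i\in S_j$,
$$\|r_k\|\ge2^{-k}\|r_0\|,\qquad |\zeta^n_{ij}-\zeta^k_{ij}|\le4L\|r_k\|.\tag{3.2}$$
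The iterates converge. Their limit has zero loss if every sample is used infinitely often.

*Proof.* The first bound follows from $\eta\|K_k\|\le1/2$. Apply Lemma 3.1 from time $k$, with $f_l=-\eta(K_l-K)P_{A_l}r_l$. Since $\varepsilon L\le1/2$, the forcing can be absorbed into the left side, and
$$\sum_{l\ge k}\eta\|P_{A_l}r_l\|_1\le2L\|r_k\|.$$
Together with (3.1), this gives the second bound. As $\|J(\theta)\|$ grows at most linearly in $\theta$, Grönwall's lemma shows that the iterates have finite length. Finally, if sample $i$ is used infinitely often, summability forces $\lim_k r_{k,i}=0$. ∎

For $i\in S_j$, say that the pair $(i,j)$ *settles* at the first step $k$ with
$$|\zeta_{ij}^k|\ge(4L+1)\|r_k\|.$$
By (3.2), from then on $\zeta_{ij}$ keeps its sign and has modulus at least $\|r_k\|$, whatever batches follow.

To make pairs settle, we use the coordinates $a=K^{-1}r$. A *move* $(U,t)$, where $|U|\ge b$, consists in following
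$$\dot a=-P_UKa\tag{3.3}$$
for time $t$. It leaves the coordinates outside $U$ unchanged. A *schedule* is a finite sequence of moves.

**Lemma 3.4.** Let Assumption 2.1 hold, and let $b\le N-3$, $|E|\le2$ and $l\notin E$. Suppose that $a\ne0$ and $a_E=0$. For either choice of sign, schedules using only sets $U\subset E^c$ bring the direction of $a$ arbitrarily close to that of $\pm M^E_{:l}$.

*Proof.* Write $M=M^E$. For $k\notin E$, take $U=E^c\setminus\{k\}$, which has at least $b$ elements. Along (3.3), $(Ka)_U$ tends to zero, while $a_E$ and $a_k$ stay fixed. As $t\to\infty$, the move therefore converges on $\{a_E=0\}$ to the linear map $a\mapsto(a_k/M_{kk})M_{:k}$.

Compose these maps for a sequence of indices $k_0,\dots,k_n=l$. The result is a multiple of $M_{:l}$ whose coefficient has the sign of
$$a_{k_0}M_{k_1k_0}\cdots M_{k_nk_{n-1}}.$$
Choose $k_0$ with $a_{k_0}\ne0$, go to a vertex of a negative triangle, and then go to $l$. Inserting one turn around the triangle reverses the sign. Sufficiently long moves approximate either composition. ∎

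The following proposition is the central step of the paper.

**Proposition 3.5.** Let Assumption 2.1 hold and let $b\le N-3$. There is $T$ such that the following is true whenever $\varepsilon,\eta\le1/T$ and $\theta_0$ is $\varepsilon$-lazy. If, after any $k$ batches, neuron $j$ has an unsettled pair, then some continuation of at most $T/\eta$ batches settles one more pair of that neuron.

*Proof.* Suppose not, and choose a counterexample for each large integer $T=n$. The networks may vary with $n$, but $X$, $K$ and $b$ do not. In each counterexample, divide $r$ and $\zeta$ by $\|r_k\|$, and drop the index $j$.

Let $S$ be the set of unsettled indices, let $B=\{l\notin S:\sigma_l^k=1\}$, and let $s=\operatorname{sign}v_j^0$. The activations outside $S$ never change again, and $B\ne\emptyset$ by Assumption 2.1(1). After passing to a subsequence, $S$, $B$ and $s$ do not depend on $n$, and $K^{-1}r_k$ converges to a nonzero vector.

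We realize a move $(U,t)$ by cycling through all $b$-subsets of $U$ for $\lfloor t|U|/(b\eta)\rfloor$ steps. One step with batch $A$ changes $a=K^{-1}r$ by
$$\Delta a=-\eta P_Ar+O(\eta\varepsilon\|r\|).\tag{3.4}$$
One full cycle is thus an Euler step for (3.3), with error $O((\eta\varepsilon+\eta^2)\|a\|)$. By Grönwall's lemma, under any fixed schedule the discrete paths converge uniformly to the path of (3.3) as $n\to\infty$.

A fixed schedule takes fewer than $n/\eta$ steps for large $n$. It is therefore enough to find one schedule that settles a pair for infinitely many $n$. We design it on the limiting path. In the rest of the proof, constants may depend on the moves already chosen.

*Step 1: reaching $a_S=0$.* Suppose that $a_E=0$ for some $E\subsetneq S$, and take $i\in S\setminus E$. By Lemma 3.4, steer $a$ close to the direction of $M^E_{:i}$ and then close to that of $-M^E_{:i}$. The coordinate $a_i$ changes sign on the way, and we stop when it vanishes. Starting from $E=\emptyset$ and repeating, we reach $a_S=0$. Here $a\ne0$, because moves are invertible.

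Now fix $i\in S$ and define
$$\psi(a)=s\sum_{l\in B}\Gamma_{il}a_l,\qquad q=\zeta_i-\psi(a).$$
By (3.1) and (3.4), a step whose batch satisfies $A\cap S\subset\{i\}$ changes $q$ by
$$\Delta q=s\sigma_i\,\Delta a_i+O(\eta\varepsilon).\tag{3.5}$$
In particular, a move inside $S^c$ changes $q$ by $o(1)$. Passing to a further subsequence, we may assume that the value of $q$ at the end of Step 1 converges to some $q_*\in[-\infty,\infty]$.

*Step 2: making $q_*$ nonzero.* If $q_*\ne0$, skip this step. Suppose that $q_*=0$.

The functional $\psi$ is nonzero on $\{a_S=0\}$, since $B\ne\emptyset$ and no two inputs are orthogonal. The columns of $M^S$ span this space, so $\psi(M^S_{:l})\ne0$ for some $l\notin S$. We also have $(KM^S_{:l})_i\ne0$. Otherwise $M^S_{:l}$ would equal $M^{S\setminus\{i\}}_{:l}$, whose $i$-th entry is nonzero by Assumption 2.1(2).

By Lemma 3.4, we can therefore steer inside $S^c$ to a point $a^+$, and fix a further schedule $\mathcal R$ inside $S^c$ that takes $a^+$ to a point $a^-$, such that
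$$\psi(a^+)>0>\psi(a^-),\qquad (Ka^+)_i\,(Ka^-)_i<0.$$
Put $U=S^c\cup\{i\}$ and take a small $h>0$. Starting from $a^+$, do the following.

- Perform the move $(U,h)$. Afterwards $a_i=\alpha$, where $\alpha=-h(Ka^+)_i+O(h^2)\ne0$.
- Perform $\mathcal R$. This preserves $a_i$ and ends at $a^-+O(h)$.
- Follow (3.3) with the set $U$ until $a_i=0$. This takes time $O(h)$, because $\dot a_i=-(Ka)_i$ is now bounded away from zero and has the sign opposite to $\alpha$.

At the end, $a_S=0$ again. By (3.5), $|q|\le O(h)+o(1)$ throughout. For small $h$ and large $n$, the preactivation $\zeta_i=\psi(a)+q$ is thus positive during the first stage and negative during the third. Summing (3.5), we see that only the first stage contributes in the limit. The new limit of $q$ is $q_*=s\alpha\ne0$.

*Step 3: removing the residual.* Perform the move $(S^c,t)$. Since $a_S=0$, the limiting path tends to zero as $t\to\infty$, while $q_*$ is unchanged. For large $t$,
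$$|q_*+\psi(a)|>(4L+1)\|Ka\|.$$
Hence $(i,j)$ settles for all large $n$ in the subsequence, a contradiction. ∎

## 4. Limits of the Stochastic Gradient Descent Iterations

**Theorem 4.1.** Let Assumption 2.1 hold and let $b\le N-3$. There are $\varepsilon_0,\eta_0,C>0$ such that, for every $\varepsilon_0$-lazy $\theta_0$ and every $\eta\le\eta_0$, SGD converges almost surely to a global minimizer with $z_{\min}>0$. More precisely, there is a random time $\tau$ with
$$k^*\le\tau,\qquad z_{\min}\ge c_0\,2^{-\tau},\qquad \mathbb P(\tau>k)\le3d_1\exp\big(-ke^{-C/\eta}\big),$$
where $c_0>0$ depends on $\theta_0$ and the data but not on $\eta$.

*Proof.* Convergence to zero loss follows from Corollary 3.3.

Let $n=\lceil2T/\eta\rceil$. Each neuron has at most two pairs to settle. By Proposition 3.5, after any history some continuation of length $n$ settles all pairs of neuron $j$. This continuation has conditional probability $p=\binom Nb^{-n}$.

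Let $\tau$ be the time by which all pairs of all neurons have settled. Then
$$\mathbb P(\tau>k)\le d_1(1-p)^{\lfloor k/n\rfloor}\le3d_1e^{-kp/n},$$
and $p/n\ge e^{-C/\eta}$. No activation changes after $\tau$. For $i\notin S_j$ we have $|z_{ij}^\infty|\ge|z_{ij}^0|/2$. For $i\in S_j$, settling and (3.2) give $|\zeta_{ij}^\infty|\ge2^{-\tau}\|r_0\|$. ∎

We now show that these scales are attained. Under Assumption 2.2, write $r^\perp=r-\langle r,u\rangle u$. Call neuron $j$ *$\kappa$-caught* at step $k$ if $v_j^0>0$, $S_j=\{i_0\}$, its active set outside $i_0$ is $B_*$, and
$$\|r_k^\perp\|\le\kappa\langle r_k,u\rangle,\qquad |\zeta^k_{i_0j}|\le\kappa\langle r_k,u\rangle.$$

**Theorem 4.2.** Let Assumption 2.2 hold and let $b\in[N]$. There are $\kappa,\varepsilon_0,\eta_0,c>0$ with the following property. Suppose that $\theta_0$ is $\varepsilon_0$-lazy, $\eta\le\eta_0$, and neuron $j$ is $\kappa$-caught at step $k$.

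1. For SGD, with conditional probability at least $1-e^{-c/\eta}$,
$$k^*\ge k+e^{c/\eta},\qquad |\zeta^\infty_{i_0j}|\le\|r_k\|\exp(-e^{c/\eta}).$$
2. For every epoch-wise sequence, $z^\infty_{i_0j}=0$ and $k^*=\infty$.

*Proof.* Let $g=\min(-\chi,u_{i_0}+\chi)>0$, and let $\lambda_2>\lambda$ be the second smallest eigenvalue of $K$. We choose $\kappa\le\min(1,g/(8\lambda))$ small, then $h$ small in terms of $\kappa$, and finally $\varepsilon_0,\eta_0\le h$. The constants in $O(\cdot)$ below depend on neither $\kappa$ nor $h$.

Divide the steps after $k$ into blocks of length $n=\lceil h/\eta\rceil$. Put $h'=\eta nb/N$, so that $hb/N\le h'\le2h$. Call a block *even* if every sample occurs in a fraction of its batches that is within $h$ of $b/N$.

We claim that an even block keeps the neuron caught. Write $\zeta=\zeta_{i_0j}$ and $\sigma=\sigma_{i_0j}$. Normalize so that $\langle r,u\rangle=1$ at the start of the block, and write $r',\zeta'$ for the values at its end.

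Within the block, $r$ and $\zeta$ change by $O(h)$. Hence $r'=r-h'Kr+O(h^2)$, and
$$\langle r',u\rangle=1-\lambda h'+O(h^2),\qquad \|r'^\perp\|\le\kappa(1-\lambda_2h')+O(h^2).$$
For small $h$ this gives
$$\|r'^\perp\|\le\kappa\langle r',u\rangle,\qquad 1-2\lambda h'\le\langle r',u\rangle\le1-\lambda h'/2.\tag{4.1}$$

If $\sigma$ changes between the start and the end of the block, then $|\zeta'|=O(h)\le\kappa\langle r',u\rangle$. Otherwise (3.1) gives
$$\zeta'=\zeta-h'\big(\sigma u_{i_0}+\chi+O(\kappa)\big)+O(h^2).$$
For both values of $\sigma$ the drift points towards zero, so $|\zeta'|\le|\zeta|-gh'/2$. Since $|\zeta|\le g/(8\lambda)$, (4.1) yields
$$\frac{|\zeta'|}{\langle r',u\rangle}\le|\zeta|-\frac{gh'}4.\tag{4.2}$$
This proves the claim. By (4.2), $\sigma$ also changes at least once in any run of more than $4\kappa/(gh')$ even blocks.

For an epoch-wise sequence, each sample occurs $nb/N$ times in a block, up to an error of $2$. All blocks are then even when $\eta$ is small, which proves (2).

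For SGD, Hoeffding's inequality shows that a block fails to be even with probability at most $2Ne^{-2h^3/\eta}$. Thus the first $m=\lceil e^{h^3/\eta}\rceil$ blocks are all even with probability at least $1-4Ne^{-h^3/\eta}$. On that event, $\sigma$ still changes within a bounded number of blocks before the $m$-th. Moreover, (3.2) and (4.1) give
$$|\zeta^\infty|\le(1+4L)\|r_{k+mn}\|\le2(1+4L)(1-\lambda h'/2)^m\|r_k\|.$$
This proves (1) with $c=h^3/2$, after decreasing $\eta_0$. ∎

Theorem 4.1 is false without a hypothesis on the inputs.

**Example 4.3 (a trap for all batch sequences).** Take setup (b) with $N=2$, $b=1$ and $\Gamma_{12}=0.1$. Then $K_{11}=K_{22}=1/2$ and $K_{12}\in(0.18,0.19)$. Let $\theta_0$ be $\varepsilon$-lazy, and let neuron $j$ have $v_j^0>0$, $S_j=\{1\}$ and $z^0_{2j}>0$.

Write $(\xi,\omega,\zeta)=(r_1,-r_2,\zeta_{1j})$, where the subscripts of $r$ denote coordinates. Steps on samples 1 and 2 change this vector by
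$$\eta\xi\,(-\tfrac12,\ K_{12},\ -\sigma)\qquad\text{and}\qquad\eta\omega\,(K_{12},\ -\tfrac12,\ 0.1),$$
up to an error $\varepsilon$ in each nonzero coefficient. For small $\varepsilon$ and $\eta$, both steps preserve the region
$$\xi>0,\qquad\omega>0,\qquad \xi-\zeta\ge0,\qquad 40\zeta+\xi+4\omega\ge0.$$
Positivity of $\xi$ and $\omega$ is clear. For the other two inequalities there are three cases.

- A step on sample 2 increases both expressions.
- A step on sample 1 with $\zeta\le0$ leaves $\zeta$ unchanged and increases $\xi+4\omega$.
- A step on sample 1 with $\zeta>0$ increases $\xi-\zeta$ and ends with $\zeta>-2\eta\xi$, which suffices for small $\eta$.

Since $r_k\to0$ almost surely, SGD started in this region ends with $z_{1j}^\infty=0$. By Proposition 5.1, such a start has probability bounded below as $d_1\to\infty$.

## 5. Random Initialization and Random Inputs

The next two propositions are proved in Appendices B and C.

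**Proposition 5.1.** Fix $X$, $y$ and $\varepsilon$, and suppose that every set of at most three inputs is linearly independent. Let $d_1\to\infty$.

1. The initialization is $\varepsilon$-lazy with probability tending to one.
2. Fix a nonempty open cone $\mathcal C\subset\mathbb R^N$, a number $\kappa>0$, and a vector $w$ orthogonal to $x_i$ and to no other input. With probability bounded below, $r_0\in\mathcal C$ and some neuron $j$ has $v_j^0>0$, $S_j=\{i\}$, $|\zeta_{ij}^0|\le\kappa\|r_0\|$, and the same activations as $w$ on the other inputs.

**Proposition 5.2.** Fix $\delta\in(0,1/4)$. Let the inputs be independent and uniform on the unit sphere, with $N^{1/2+\delta}\le d_0\le N^{1-\delta}$. In both setups, with probability tending to one as $N\to\infty$, the matrix $K$ is positive definite and Assumptions 2.1 and 2.2 hold.

We can now state the main result.

**Theorem 5.3.** Let $X$ satisfy Assumptions 2.1 and 2.2, let $y$ be arbitrary, and let $b\le N-3$. There are constants $\eta_0,c,C>0$, independent of $y$ and $d_1$, and sets of initial points $\Theta'\subset\Theta$ with
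$$\lim_{d_1\to\infty}\mathbb P(\theta_0\in\Theta)=1,\qquad\liminf_{d_1\to\infty}\mathbb P(\theta_0\in\Theta')>0,$$
such that the following statements hold.

1. For every $\theta_0\in\Theta$ and $\eta\le\eta_0$, SGD converges almost surely to a global minimizer at which no preactivation vanishes. For each such $\theta_0$, with probability tending to one as $\eta\to0$,
$$k^*\le e^{C/\eta},\qquad z_{\min}\ge\exp(-e^{C/\eta}).$$
2. For each $\theta_0\in\Theta'$, with probability tending to one as $\eta\to0$,
$$c\le\eta\log k^*\le C,\qquad c\le\eta\log\log\frac1{z_{\min}}\le C.$$
3. For every $\theta_0\in\Theta'$ and $\eta\le\eta_0$, every epoch-wise sequence leads to a global minimizer with $z_{\min}=0$, and $k^*=\infty$.

*Proof.* Take the smaller of the values of $\varepsilon_0$, and of $\eta_0$, in Theorems 4.1 and 4.2. Let $\Theta$ be the set of $\varepsilon_0$-lazy points, and let $\Theta'$ consist of those with a $\kappa$-caught neuron at step $0$. The probability bounds follow from Proposition 5.1, applied with $w_*$, the cone $\{\|r^\perp\|<\kappa\langle r,u\rangle\}$, and $\kappa/2$ in place of $\kappa$.

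With $C$ as in Theorem 4.1, we have $\mathbb P(\tau>e^{2C/\eta})\to0$. This gives (1) with $3C$ in place of $C$. Statements (2) and (3) then follow from Theorem 4.2, after halving $c$. ∎

**Remark 5.4.** In setup (a) with labels $y=-tu$, the proof of Proposition 5.1 shows that $\liminf_{d_1}\mathbb P(\Theta')$ tends to one as $t\to\infty$.

The range of $\rho$ in setup (b) reflects where kinks are met. For $1/2<\rho\le1$, which includes the LeCun value $\rho=1$, the same proof shows that all sets $S_j$ are empty with high probability when the data are fixed and $d_1\to\infty$.

## 6. Conclusions and Future Work

For wide shallow networks on typical inputs, whether training can end at a corner depends on how the batches are drawn. Independent batches almost surely give a minimizer near which the loss is smooth, whereas sampling without replacement can give an exact corner. For small steps the gap can lie far below any numerical threshold, such as the value $10^{-8}$ used in [11].

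Three questions remain. The first is to obtain a polynomial bound on the width and to cover the batch sizes $N-2$ and $N-1$. The second is whether, for all labels, some neuron is eventually caught with probability tending to one; we proved only a positive lower bound. The third is whether $\eta\log\log(1/z_{\min})$ converges, and whether its limit is the cost of a cheapest escape schedule.

## References

1. P. Bianchi, W. Hachem, S. Schechtman. Convergence of constant step stochastic gradient descent for non-smooth non-convex functions. arXiv:2005.08513.
2. D. Chemnitz, M. Engel. Characterizing dynamical stability of stochastic gradient descent in overparameterized learning. *JMLR* 26, 2025.
3. S. Du, X. Zhai, B. Póczos, A. Singh. Gradient descent provably optimizes over-parameterized neural networks. *ICLR*, 2019.
4. A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.
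5. M. Freidlin, A. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 1984.
6. C. S. Güntürk, N. T. Thao. Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements. Preprint, 2019.
7. F. Harary. On the notion of balance of a signed graph. *Michigan Math. J.* 2, 1953.
8. H. Maennel, O. Bousquet, S. Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367.
9. A. Montanari, Y. Zhong. The interpolation phase transition in neural networks: memorization and generalization under lazy training. *Ann. Statist.* 50, 2022.
10. R. Mulayoff, T. Michaeli, D. Soudry. The implicit bias of minima stability: a view from function space. *NeurIPS*, 2021.
11. B. Polaczyk, J. Cyranka. Improved overparametrization bounds for global convergence of SGD for shallow neural networks. arXiv:2201.12052.
12. R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.
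13. J. G. Wendel. A problem in geometric probability. *Math. Scand.* 11, 1962.
14. F. Williams, M. Trager, C. Silva, D. Panozzo, D. Zorin, J. Bruna. Gradient dynamics of shallow univariate ReLU networks. *NeurIPS*, 2019.

## Appendix A. Proof of Lemma 3.1

We use induction on $N$, the case $N=0$ being trivial. By superposition, it suffices to treat $f_k=0$. Call $\eta\|P_{A_k}r_k\|_1$ the *travel* of step $k$.

Put $\Lambda=\|K\|$ and $V(r)=r^TK^{-1}r$. Since $\eta\Lambda\le1$,
$$V(r_{k+1})\le V(r_k)-\eta\|P_{A_k}r_k\|^2.\tag{A.1}$$
Let $L'$ be a constant valid for all proper principal submatrices of $K$. Set
$$C'=1+L'(\sqrt N+\Lambda),\qquad \gamma=\min\big(1/2,\ 1/(2\Lambda C')\big).$$

Normalize $\|r_0\|=1$. Among the $N+1$ disjoint intervals $N^{-1/2}[\gamma^{m+1},\gamma^m)$, $0\le m\le N$, one contains none of the numbers $|r_{0,i}|$. Call it $[\gamma d,d)$. The set $U=\{i:|r_{0,i}|<\gamma d\}$ is a proper subset of $[N]$, and $|r_{0,i}|\ge d$ outside it.

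Let $D_k$ be the travel of the coordinates outside $U$ before step $k$. Let $k_1$ be the first $k$ with $D_k\ge\gamma d$, or $\infty$ if there is none.

The coordinates in $U$ satisfy the recursion for $K_{UU}$, with total forcing at most $\Lambda D_k$ before step $k$. By the induction hypothesis, for $k<k_1$ the whole travel before step $k$ is at most
$$D_k+L'(\sqrt N\gamma d+\Lambda D_k)\le C'\gamma d\le d/(2\Lambda).$$
Consequently $\|r_k-r_0\|\le d/2$, and $|r_{k,i}|\ge d/2$ for $i\notin U$. Adding the last step, the travel before $k_1$ is at most $3\sqrt N/\Lambda$.

If $k_1<\infty$, then (A.1) gives
$$V(r_0)-V(r_{k_1})\ge\frac d2D_{k_1}\ge\frac{\gamma^{2N+1}}{2N}.$$
Since $V(r_0)\le\|K^{-1}\|$, the value of $V$ has decreased by a fixed proportion depending only on $K$. Restart the argument at $k_1$ and sum the resulting geometric series. ∎

## Appendix B. Proof of Proposition 5.1

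Write $m=d_1$. In this appendix, WHP refers to $m\to\infty$.

By the central limit theorem, $r_0/(\beta\sqrt m)$ converges in law to a Gaussian vector. This vector is nondegenerate. Indeed, the functions $1,\phi(\langle x_1,\cdot\rangle),\dots,\phi(\langle x_N,\cdot\rangle)$ are linearly independent, because their kinks lie on distinct hyperplanes. Hence WHP
$$0<\|r_0\|\le\beta\sqrt m\log m,\qquad\max_j\|w_j^0\|\le\log m,\qquad\max_j|v_j^0|\le\beta\log m.$$

Set $\Delta=\nu^{-1}\beta\sqrt m\log^2m$ and $R=2\beta\Delta\log m$. Thus $R=2m^{-1/2}\log^3m$ in setup (a), and $R=2m^{-1/2-\rho}\log^3m$ in setup (b). Let $G$ be the convex set of parameters satisfying, for all $j$,
$$\|w_j-w_j^0\|\le R,\qquad|v_j-v_j^0|\le2\Delta\log m,$$
where $v=v^0$ in setup (a). Put $S_j=\{i:|z^0_{ij}|\le2R\}$. Condition (2) of Definition 3.2 then holds throughout $G$.

By linear independence of the inputs, $\mathbb P(|S_j|\ge p)=O(R^p)$ for $p\le3$. So WHP all $|S_j|\le2$, and at most $m^{2/3}$ of the sets $S_j$ are nonempty. In setup (b),
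$$\mathbb P\big(S_j\ne\emptyset,\ |v_j^0|\le\beta m^{-1/2}\log^4m\big)=O(Rm^{-1/2}\log^4m)=o(1/m).$$
Therefore condition (3) also holds throughout $G$ WHP.

For $\theta,\theta'\in G$, the $(i,l)$ entry of $\nu^{-1}J(\theta)J(\theta')^T$ equals
$$\frac{\Gamma_{il}}m\sum_j\sigma_{ij}\sigma'_{lj}\ \text{ in (a)},\qquad \frac1m\sum_j\phi(z_{ij})\phi(z'_{lj})+O(m^{-\rho}\log^2m)\ \text{ in (b)}.$$
Uniformly on $G$, this differs by $o(1)$ from its value at initialization. That value tends to $K_{il}$ by the law of large numbers.

Along a segment in parameter space, each $z_{ij}$ is affine. It vanishes either identically or at no more than one point, so
$$r(\theta')-r(\theta)=\int_0^1J(\theta+t(\theta'-\theta))(\theta'-\theta)\,dt.$$
It follows that, WHP, condition (1) holds for every step with both endpoints in $G$.

It remains to see that the iterates stay in $G$. Suppose that $\theta_0,\dots,\theta_k\in G$. By Lemma 3.1, applied as in Corollary 3.3, the travel up to and including step $k$ is at most $2L\|r_0\|\le\nu\Delta$. One unit of travel moves $w_j$ by at most $|v_j|/\nu\le2\beta\log m/\nu$, and moves $v_j$ by at most $\|w_j\|/\nu\le2\log m/\nu$. Hence $\theta_{k+1}\in G$, which proves (1).

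For (2), the event $\{r_0\in\mathcal C,\ \|r_0\|>\beta\sqrt m\}$ has probability bounded below, by the Gaussian limit. Fix a small ball around $w$ on which the other preactivations stay away from zero. Consider the neurons for which $w_j^0$ lies in this ball and
$$v_j^0\ge\beta,\qquad|z_{ij}^0|\le\kappa\beta^2\sqrt m/\nu.$$
Their number is binomial, with mean of order $m^{1/2}$ in setup (a) and $m^{1/2-\rho}$ in setup (b). So WHP such a neuron exists. On the event above it has all the required properties. ∎

## Appendix C. Proof of Proposition 5.2

In this appendix, WHP and $o(1)$ refer to $N\to\infty$, and constants are absolute.

Almost surely any three inputs are independent and no two are orthogonal. By Wendel's theorem [13], $n$ uniform points lie in a common hemisphere with probability $2^{1-n}\sum_{k<d_0}\binom{n-1}k$. For $n=N-2$ this is exponentially small in $N$. A union bound over $E$ gives Assumption 2.1(1).

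### C.1. Generic properties

We claim that $F(K)\ne0$ almost surely, for every nonzero polynomial $F$ in the entries $(K_{il})_{i<l}$.

The function $F(K)$ is analytic on the manifold of pairwise nonparallel tuples of inputs, which is connected because $d_0\ge3$. It is therefore enough to show that it does not vanish identically. Suppose it does, and choose such an $F$ involving as few variables as possible. After relabelling, it involves $K_{12}$.

Take a tuple in which any three inputs are independent and $\Gamma_{12}\ne0$. Rotate $x_1$ along the great circle through $x_1$ and $x_2$, parametrized by the angle $t$ from $x_2$. All entries other than $K_{12}$ are analytic and $2\pi$-periodic in $t\in\mathbb R$. The identity $F(\mathsf k(t),\dots)=0$, valid on $(0,\pi)$, thus extends to all $t$.

Since $\mathsf k(t+2\pi n)=\mathsf k(t)-n\cos t$, the polynomial $F$ has infinitely many roots in the variable $K_{12}$ when the other entries are fixed. Its leading coefficient in that variable therefore vanishes on a dense set of tuples, and hence identically. This contradicts minimality and proves the claim.

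Apply the claim to the cofactors of the principal submatrices of $K$, and to the discriminant of its characteristic polynomial. With the diagonal fixed at $1/2$, these are nonzero polynomials. For the cofactors, take all off-diagonal entries equal to a small positive number. For the discriminant, take a tridiagonal matrix with nonzero entries next to the diagonal. So almost surely no $M^E$ has a zero entry, and $K$ has simple spectrum.

### C.2. An expansion of the kernel

We use two results from [12].

- (Theorem 5.39.) An $N\times n$ matrix with independent isotropic rows of bounded sub-Gaussian norm has all its singular values within $C\sqrt n+t$ of $\sqrt N$, with probability at least $1-2e^{-ct^2}$.
- (Theorem 5.62.) Let $\xi_1,\dots,\xi_N$ be independent unit vectors in $\mathbb R^n$, $n\ge N$, with $\mathbb E\xi_i\xi_i^T=I/n$. Their Gram matrix $\tilde\Gamma$ satisfies
$$\mathbb E\|\tilde\Gamma-I\|\le C\Big(\log N\cdot\mathbb E\max_i\sum_{l\ne i}\tilde\Gamma_{il}^2\Big)^{1/2}.$$

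In both setups $K_{il}=f(\Gamma_{il})$, where
$$f(t)=\mu_0+t/4+\mu_2t^2+f_4(t),\qquad |f_4(t)|\le t^4,\qquad f(1)=1/2.$$
Here $(\mu_0,\mu_2)=(0,\frac1{2\pi})$ in (a), and $(\mu_0,\mu_2)=(\frac1{2\pi},\frac1{4\pi})$ in (b).

By concentration on the sphere, $\max_{i\ne l}|\Gamma_{il}|\le C\sqrt{\log N/d_0}$ WHP, and the same bound holds for the $L^4$ norm of this maximum. The off-diagonal part of $(f_4(\Gamma_{il}))$ therefore has norm $O(N\log^2N/d_0^2)$.

Let $\xi_i$ be the matrix $x_ix_i^T-I/d_0$, normalized in the Frobenius norm. Its covariance on the space of traceless symmetric matrices is scalar, because the orthogonal group acts irreducibly on that space. Moreover,
$$\Gamma_{il}^2=1/d_0+(1-1/d_0)\tilde\Gamma_{il}.$$
The second cited result gives $\mathbb E\|\tilde\Gamma-I\|\le C\sqrt{N\log^3N}/d_0$. Hence WHP
$$K=\mu I+Q+\Delta,\qquad Q=\tfrac14\Gamma+(\mu_0+\mu_2/d_0)\mathbf 1\mathbf 1^T,\qquad\|\Delta\|\le N^{-\delta/2},\tag{C.1}$$
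where $\mu=1/4-\mu_0>0$. In particular, $K$ is positive definite.

Let $Z=[\sqrt{d_0}X,\ \mathbf 1]$. By the first cited result, all its singular values are $(1+o(1))\sqrt N$ WHP. We have $Q=ZDZ^T$, where $D$ is diagonal. The first $d_0$ entries of $D$ equal $1/(4d_0)$, and the last is at least $1/(2\pi d_0)$.

### C.3. Negative triangles

Let $\Pi$ be the orthogonal projection onto the range of $Z$. The rows of $Z$ have squared norm $d_0+1=o(N)$, so $\max_i\Pi_{ii}=o(1)$. The nonzero eigenvalues of $Q$ are at least $cN/d_0$, which tends to infinity. By (C.1), the matrix $M=K^{-1}$ satisfies
$$\mu M=I-\Pi+o(1)$$
in operator norm. The off-diagonal part of $\mu M$ is then $-\Pi+o(1)$. Its smallest eigenvalue is $-1+o(1)$ and its largest is $o(1)$.

Suppose that there is no negative triangle. Then conjugation by the diagonal matrix with entries $\operatorname{sign}M_{1l}$ makes all entries of $M$ positive. But the largest eigenvalue of a symmetric matrix with nonnegative entries is at least the modulus of its smallest one. This is a contradiction.

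Deleting at most two samples preserves (C.1) and changes $Z^TZ$ by $o(N)$. The same argument therefore applies to all $M^E$ with $|E|\le2$ at once. This completes the verification of Assumption 2.1.

### C.4. An attracting kink

Let $u$ be a unit eigenvector for $\lambda$. Since $Q$ is positive semidefinite and singular, $|\lambda-\mu|\le\|\Delta\|$, and so $\|Qu\|\le2\|\Delta\|$. From $Qu=ZDZ^Tu$ and the bounds on the singular values of $Z$, we obtain
$$\|X^Tu\|\le C\|\Delta\|\sqrt{d_0/N},\qquad\|\Gamma u\|\le C\|\Delta\|.$$

We claim that some index $i$ satisfies
$$|u_i|>|(\Gamma u)_i|\qquad\text{and}\qquad|u_i|>\max_{l\ne i}|\Gamma_{il}u_l|.\tag{C.2}$$
If $\|u\|_\infty>\|X^Tu\|$, any index maximizing $|u_i|$ works. Otherwise,
$$\max_{i\ne l}|\Gamma_{il}u_l|\le C\|\Delta\|\sqrt{\log N/N}=o(N^{-1/2}).$$
If (C.2) failed for every $i$, we would then have $1=\|u\|^2\le\|\Gamma u\|^2+o(1)=o(1)$. This proves the claim.

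Choose the sign of $u$ so that $u_i>0$. For $w\in x_i^\perp$ orthogonal to no other input, put
$$\chi(w)=\sum_{l\ne i}\Gamma_{il}u_l\,\mathbf 1[\langle x_l,w\rangle>0].$$
By (C.2),
$$\frac{\chi(w)+\chi(-w)}2=\frac{(\Gamma u)_i-u_i}2\in(-u_i,0).$$
So either one of $\chi(\pm w)$ lies in $(-u_i,0)$, or the two values lie on opposite sides of this interval.

In the second case, note that the hyperplanes $x_l^\perp\cap x_i^\perp$ of $x_i^\perp$ are distinct. We can thus join $w$ to $-w$ within $x_i^\perp$ by a path that crosses them one at a time. By (C.2), each crossing changes $\chi$ by less than $u_i$, so $\chi$ cannot jump over the interval.

In both cases some $w_*$ satisfies $\chi(w_*)\in(-u_i,0)$. This is Assumption 2.2 with $i_0=i$. ∎
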